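\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{Near-Optimal Individual Regret from Observation Alone\\ for Bandit Agents with Heterogeneous Sociability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-agent multi-armed bandit problem of Madhushani and Leonard, in which agents send no messages and each agent observes its neighbors with its own probability, called its sociability. We use the sociabilities to define a distance on the network. The pooling time of an agent is the first time $t$ at which the agents within distance $t$ of it have drawn enough samples to resolve a given gap. We design a sampling rule under which, on any connected graph with positive sociabilities, one agent pays the Lai--Robbins regret. Every other agent has bounded regret: for a fixed number of options, its expected number of mistakes is at most its pooling time up to logarithmic factors. Drawing the first agent by lot gives each of the $K$ agents the optimal coefficient of $\log T$, which is more than $8K^2$ times smaller than in the original bound. We also prove a lower bound for each individual agent, valid even with unlimited messages. On every graph it matches the pooling time up to logarithmic factors if the sociabilities are bounded below, or if the dependence between simultaneous observations is the least favorable one.
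\end{abstract}

\section{Introduction}\label{sec:intro}

A forager that does not know which patch is richest must spend some of its time in poor patches to find out. A group of animals or robots can divide this expense, provided that what one member learns becomes available to the others. Often the only way to learn from another member is to watch where it goes, and some members watch more often than others. It is then unclear how much of the group's experience a given member can use.

The multi-armed bandit (MAB) problem is the standard model for the cost of such exploration. An agent chooses repeatedly among $N$ options with unknown mean rewards, and its regret is the reward it loses relative to the best option. Lai and Robbins \cite{LaiRobbins} showed that a good rule must sample a Gaussian option with variance $\sigma_i^2$ and gap $\Delta_i$ about $2\sigma_i^2\Delta_i^{-2}\log T$ times in $T$ steps. Upper Confidence Bound (UCB) rules achieve logarithmic regret at all horizons \cite{Auer} and can be tuned to attain this constant \cite{LS}.

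Many papers treat $K$ agents that exchange messages over a graph. The papers \cite{Landgren,Rubio} average estimates between neighbors. In \cite{WangDPE} a single leader explores and informs the others, which gives asymptotically optimal group regret. The papers \cite{WangICLR,Zhu} divide the leading term of each agent's regret by $K$, up to a constant. The paper \cite{Barnea} removes the dependence on the diameter and bounds individual regret by $O(\sum_i\log T/(K\Delta_i)+N^2+N\sqrt{\log T})$. That bound requires reliable messages and does not distinguish between positions in the graph. The accompanying lower bound is for a worst-case graph.

Less is known when agents can only observe their neighbors. Fixed observation graphs are considered in \cite{Kolla}, and \cite{Jung} shows that an agent who watches a UCB learner can have bounded regret. Madhushani and Leonard \cite{ML} introduced the model studied here, in which agent $k$ observes its neighbors with probability $p_k$, its \emph{sociability}. Their main result \cite[Theorem 2]{ML} bounds the expected number of times an agent samples option $i$ by an expression whose leading term, in our notation, is
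\begin{equation}\label{eq:old}
8K(\xi+1)\frac{\sigma_i^2}{\Delta_i^2}\log T,\qquad \xi>1 .
\end{equation}
This shows no gain from observation. Later bounds for randomly observed rewards concern group regret, and their gain is limited by the size of a neighborhood. It is a factor $1+pd$ on $d$-regular graphs in \cite{MLregular}, and is expressed through a clique cover in \cite{MDLP}.

In this paper we show that observation alone lets an agent use the samples of agents far outside its neighborhood, and we quantify how far. We associate with each agent a \emph{pooling time} $\tau_k(\Delta)$, determined by the graph and the sociabilities. On a connected graph with positive sociabilities we replace (\ref{eq:old}) by
\begin{equation}\label{eq:new}
\frac{2+o(1)}{K}\,\frac{\sigma_i^2}{\Delta_i^2}\log T+O\big(N\Lambda^3\,\tau_k(\Delta_i)\big),
\end{equation}
where $\Lambda$ is a logarithmic factor that does not depend on $T$. The first term is optimal, and it can instead be charged entirely to any one agent. The second term is our main contribution. It is specific to the agent, it is attained by all agents simultaneously, and it comes with a lower bound for each agent that holds even when messages are allowed. The second term uses knowledge of the graph and independence of different agents' rewards. The improvement of the first term needs neither.

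We build on several known ideas. These are successive elimination \cite{EvenDar}, a single exploring leader \cite{WangDPE}, free riding on observed choices \cite{Jung}, clustering around well-connected agents \cite{BarOn}, and counting the samples available within a given distance \cite{Barnea}. Signaling through actions is used with collisions in \cite{Boursier} and with perfectly observed actions in \cite{Feng}. The difficulty here is that a signal costs regret and its sender does not know when it is seen. In particular, a well-informed agent cannot afford to keep signaling until an unsociable neighbor looks.

Section \ref{sec:problem} gives the model and the sampling rule. In Section \ref{sec:regret} we bound the regret, and in Section \ref{sec:measure} we prove the lower bound that justifies the pooling time as a performance measure. Section \ref{sec:examples} works out the all-to-all and cyclic graphs, and Section \ref{sec:concl} concludes. The two theorems are proved in the Appendix.

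\section{Multi-agent Multi-armed Bandit Problem}\label{sec:problem}

There are $K$ agents and $N\ge2$ options. At time $t=1,2,\dots$ agent $k$ chooses an option $\varphi_k^t$. If $\varphi_k^t=i$ it receives the reward $X_i^{k,t}$. The rewards are independent and their distribution depends only on $i$. They are sub-Gaussian with unknown mean $\mu_i$ and known variance proxy $\sigma_i^2>0$, which is written $(\sigma_i')^2$ in \cite{ML}. Let $\sigma=\max_i\sigma_i$. Fix an optimal option $i^*$, not necessarily unique, and let $\Delta_i=\mu_{i^*}-\mu_i$. Let $n_i^k(T)$ be the number of times agent $k$ chooses $i$ up to time $T$. The expected regret of agent $k$ is $\sum_i\Delta_i\E(n_i^k(T))$.

The agents are the vertices of an undirected graph $\mathcal G$. For neighbors $k$ and $j$, let $\I^t_{\{k,j\}}$ indicate that $k$ observes the choice and reward of $j$ at time $t$. Then $\E(\I^t_{\{k,j\}})=p_k\in[0,1]$. The arrays $(\I^t_{\{k,j\}})_{k,j}$ are i.i.d.\ over time and independent of the rewards. Their joint distribution at a single time is called the \emph{observation law}. It is arbitrary and unknown to the agents, and independent links are one special case. Let $p_{\min}$ be the smallest nonzero sociability, or $1$ if there is none. The agents know $\mathcal G$ and the sociabilities, but not the horizon $T$.

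Agent $k$ waits $1/p_k$ steps on average to see a given neighbor. We therefore give a path $k=v_0,v_1,\dots,v_q=j$ the length $\sum_{l=0}^{q-1}1/p_{v_l}$. Let $\rho(k,j)\in[0,\infty]$ be the least length of such a path. This distance satisfies the triangle inequality but need not be symmetric. Let
\[
B_k(r)=\{j:\rho(k,j)\le r\},\qquad V_k(r)=|B_k(r)| .
\]

\begin{definition}
The \emph{pooling time} of agent $k$ for a gap $\Delta>0$ is
\[
\tau_k(\Delta)=\min\{t\in\{1,2,\dots\}:\ t\,V_k(t)\ge\sigma^2/\Delta^2\}.
\]
\end{definition}

Since $1\le V_k(t)\le K$, we have
\begin{equation}\label{eq:range}
\frac{\sigma^2}{K\Delta^2}\le\tau_k(\Delta)\le\Big\lceil\frac{\sigma^2}{\Delta^2}\Big\rceil .
\end{equation}

We fix a set of agents called \emph{scouts}, such that every agent $k$ has $\rho(k,j)<\infty$ for some scout $j$. If $\mathcal G$ is connected and all $p_k>0$, any single agent will do.

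Under our rule each agent keeps a nonempty \emph{list} $A_k$ of candidate options. It pools samples with nearby agents by signaling with options from its own list. It thus signals only while it is still undecided, and an agent that has decided conveys its decision by repeating one option. The scouts guard against the rare event that the pooled decision is wrong. We now describe the ingredients, which depend on an integer $m\ge100$ and an integer radius $r\ge1$.

\emph{Hubs.} The \emph{core} of agent $k$ is $\{u:\rho(k,u)+1/p_u\le r\}$, which may be empty. Go through the agents in order of nonincreasing $V_k(r)$. Make an agent a \emph{hub} if its core is disjoint from the cores of all hubs chosen before it. This is the selection used in the Vitali covering lemma. For each hub $c$, fix a shortest-path tree on $B_c(r)$ rooted at $c$. In this tree the parent $u$ of $j\ne c$ is a neighbor of $j$ with $\rho(c,j)=\rho(c,u)+1/p_u$. Every parent therefore lies in the core of $c$. Hence an agent has children in at most one tree, although it may be a leaf of many.

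\emph{Signals.} For each option, an agent has one \emph{rejection flag} and two \emph{registers}. A register consists of $2m$ pairs of flags. A residue modulo $4^m$ is written in it by raising one flag of each pair, according to the binary digits of the residue. This makes $b=N(8m+1)$ flags per agent. The flags are displayed in \emph{frames} of $b+2$ steps. In positions $1$ and $2$ of a frame, agent $k$ chooses $\min A_k$ and $\max A_k$, respectively. In position $2+q$ it chooses $\max A_k$ if flag $q$ is raised, and $\min A_k$ otherwise.

The list stays fixed during the stage defined below, so an observer can combine observations from different frames of a stage. It has \emph{read} flag $q$ of a neighbor once it has seen two different options in positions $1$ and $2$, and the second of these in position $2+q$. It has read a register once it has read one flag of each pair. If it sees the same option $a$ in positions $1$ and $2$, it counts the rejection flags of all options other than $a$ as read.

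\emph{Stage of radius $r$.} All flags start lowered, and a raised flag stays raised until the stage ends. Let $\ell=145mr$.
\begin{enumerate}
\item For each option $i$ in turn, $\ell$ steps are reserved. In these steps agent $k$ chooses $i$ if $i\in A_k$, and $\min A_k$ otherwise. Let $Y_i^k$ be the sum of $X_i^{k,t}$ over these steps and let $z_i^k=\lfloor KY_i^k/\sigma\rfloor$. If $i\in A_k$, the agent knows $z_i^k$ and writes it modulo $4^m$ in its first register for $i$. Otherwise it raises its rejection flag for $i$.
\item The agents play $9mr$ frames. Before the first frame and after every frame they update as follows.
\begin{enumerate}
\item An agent that has read a neighbor's rejection flag for $i$ raises its own.
\item The \emph{subtotal} of $u$ in a tree is the sum of $z_i^j$ over $u$ and its descendants, modulo $4^m$. The subtotal of a leaf is in its first register. Suppose $u$ has children, $i\in A_u$, and $u$ has read the subtotals of all its children. Then it writes its own subtotal in its second register for $i$.
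\item Let $c$ be a hub and $V=V_c(r)$. Once $c$ has the subtotal for $i$ at the root of its tree, it lets $Z_i$ be an integer with that residue closest to $Vz_i^c$. It raises its rejection flag for $i$ if it has also obtained some $Z_a$ with
\begin{equation}\label{eq:test}
Z_a-Z_i>6K\sqrt{m\ell V}.
\end{equation}
\end{enumerate}
\item Each agent deletes from its list the options whose rejection flags it has raised, unless this would empty the list.
\end{enumerate}
Decoding a residue against a nearby known value, as in distributed mean estimation \cite{Davies}, removes the need for a bound on the means. Since $b+2\le9Nm$, a stage lasts at most $145Nmr+81Nm^2r\le100Nm^2r$ steps.

\begin{definition}\label{def:rule}
Let $m_0=100+\lceil4\log_2(KN/p_{\min})\rceil$. Initially every list contains all options. The \emph{sampling rule} runs in epochs $m=m_0,m_0+1,\dots$, each with three phases.
\begin{enumerate}
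\item \emph{Pooling} ($2^m$ steps). The agents run stages of radius $1,2,4,\dots$. The stage in progress when the phase ends is abandoned.
\item \emph{Scouting} ($2^m$ steps). An agent $k$ that is not a scout chooses $\min A_k$. For a scout, let $s_i$ and $\hat\mu_i$ be the number and the average of its own rewards from option $i$ in all scouting phases so far. It chooses an option maximizing $\hat\mu_i+\beta_i$, taken to be $\infty$ if $s_i=0$, where
\[
\beta_i=\frac{\sigma_i\sqrt{2x_m}+2\sigma}{\sqrt{s_i}},\qquad x_m=\log(KNm^42^m).
\]
At the end of the phase it sets $L_i=\hat\mu_i-\beta_i$ and adds to its list every $i$ with $L_i\ge\max_aL_a-\sigma2^{-m/4}$.
\item \emph{Imitation} ($K\lceil2m/p_{\min}\rceil$ frames of $N$ steps). In position $i$ of a frame, agent $k$ chooses $i$ if $i\in A_k$, and $\min A_k$ otherwise. After each frame it adds to its list every option it saw a neighbor choose in that frame.
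\end{enumerate}
\end{definition}

The rule uses the observed choices of neighbors but not their rewards. Except for a scout in a scouting phase, every agent always chooses from its current list. For $m\ge m_0$ we have
\begin{equation}\label{eq:m}
KN/p_{\min}\le2^{m/4},\qquad 1250m^2\le2^{m/4},\qquad 2\le x_m\le2m .
\end{equation}
So the imitation phase lasts at most $3m2^{m/4}$ steps, and epoch $m$ lasts at most $3\cdot2^m$ steps.

\section{Performance Analysis}\label{sec:analysis}

We first bound the number of suboptimal choices of each agent in terms of its pooling time. We then ask whether any other rule could do substantially better for that agent.

\subsection{Regret Analysis}\label{sec:regret}

We begin with a tail bound. Its proof is the peeling argument of \cite{Garivier}, which is also used in \cite{ML}.

\begin{lemma}\label{lem:tail}
Let $S_s$ be the partial sums of independent centered sub-Gaussian variables with variance proxy $1$. For $x\ge2$ and $s_0\ge1$,
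\[
\Prob\big(|S_s|>(\sqrt{2x}+1)\sqrt s\ \text{ for some }s\le s_0\big)\le2(1+\sqrt x\log s_0)e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $\zeta=e^{4/\sqrt x}$. At most $1+\sqrt x\log s_0$ intervals $[\zeta^l,\zeta^{l+1})$ cover $[1,s_0]$. Fix one, and let $\lambda=(2x/\zeta^{l+1/2})^{1/2}$. The process $\exp(\lambda S_s-\lambda^2s/2)$ is a nonnegative supermartingale. So with probability at least $1-e^{-x}$ we have $S_s\le x/\lambda+\lambda s/2$ for all $s$. For $s$ in the interval, the right side equals $\sqrt{2xs}\cosh y$ with $|y|\le1/\sqrt x$. This is at most $\sqrt{2xs}\,(1+1/x)\le(\sqrt{2x}+1)\sqrt s$. A union bound over the intervals and the two signs completes the proof.
\end{proof}

The successive scouting rewards of a scout from a given option are i.i.d., and we extend them to an infinite sequence by independent copies. Let $E_m$ be the event that the following hold in epoch $m$.
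\begin{itemize}
\item[(G1)] Let $u$ be any agent with $p_u>0$. In every run of $\lceil2m/p_u\rceil$ consecutive frames of one stage or of the imitation phase, $u$ observes each neighbor at least once in each position.
\item[(G2)] In every completed stage, for every option $i$ and every set $B$ that is a single agent or the ball $B_c(r)$ of a hub,
\[
\Big|\sum_{j\in B}Y_i^j-\ell|B|\mu_i\Big|\le2\sigma\sqrt{m\ell|B|}.
\]
\item[(G3)] For every scout, option $i$ and $s\le2^{m+1}$, the average of the first $s$ scouting rewards from $i$ is within $\sigma_i(\sqrt{2x_m}+1)/\sqrt s$ of $\mu_i$.
\end{itemize}

\begin{lemma}\label{lem:good}
$\Prob(E_m^c)\le m^{-2}2^{-m}$.
\end{lemma}

\begin{proof}
For a given observer, neighbor, run and position, (G1) fails with probability at most $(1-p_u)^{2m/p_u}\le e^{-2m}$. This uses only independence over time. The run and position are determined by the first time step involved, so (G1) fails with probability at most $3K^22^me^{-2m}$.

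Each sum in (G2) is over a deterministic set of independent rewards, and there are at most $m$ stages. So (G2) fails with probability at most $4mKNe^{-2m}$. By Lemma \ref{lem:tail}, (G3) fails with probability at most $2(1+(m+1)\sqrt{2m})m^{-4}2^{-m}$. By (\ref{eq:m}), $m\ge100$ and $e^{-2}<2^{-2.8}$, each of these three bounds is at most $\frac13m^{-2}2^{-m}$.
\end{proof}

The next lemma is the central step. It shows that every agent discards poor options on the scale of its own pooling time, even if the agents it relies on have stopped signaling.

\begin{lemma}\label{lem:pool}
Suppose that $E_m$ holds and that all lists contain $i^*$ when epoch $m$ begins. If $400Nm^2\tau_k(\Delta)\le2^m$, then after $400Nm^2\tau_k(\Delta)$ steps of the pooling phase, $A_k$ contains no option with $\Delta_i\ge\Delta$.
\end{lemma}

\begin{proof}
Consider a completed stage at whose start all lists contain $i^*$.

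We first show that $i^*$ survives. A missed observation can delay a reading but cannot make it wrong, so every subtotal that is written is correct. For $B$ as in (G2), rounding changes the sum by at most $|B|\le K$. Hence
\begin{equation}\label{eq:Z}
\Big|\sum_{j\in B}z_i^j-\frac{K\ell|B|\mu_i}{\sigma}\Big|\le3K\sqrt{m\ell|B|}.
\end{equation}
Let $c$ be a hub and $V=V_c(r)$. Apply (\ref{eq:Z}) to $B_c(r)$ and to $\{c\}$. Since $\ell\le2^m$ and $K^2\le2^{m/2}$,
\[
\Big|\sum_{j\in B_c(r)}z_i^j-Vz_i^c\Big|\le6K^2\sqrt{m\ell}\le6\sqrt m\,2^m<4^m/2 .
\]
So every $Z_i$ that $c$ obtains equals $\sum_{j\in B_c(r)}z_i^j$. By (\ref{eq:Z}), the test (\ref{eq:test}) never rejects $i^*$. No agent raises the rejection flag for $i^*$ in step 1, and a list with one element must be $\{i^*\}$. This flag is therefore never raised or read. By induction, all lists contain $i^*$ throughout the pooling phase.

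We next bound the speed at which a rejection spreads. Suppose that $j$ has raised its rejection flag for $i\ne i^*$. By (G1), a neighbor $u$ with $p_u>0$ reads it within $\lceil2m/p_u\rceil\le3m/p_u$ frames, if that many remain. This is also true when $A_j=\{i^*\}$, because $u$ then sees $i^*$ in positions $1$ and $2$. Following a shortest path, any agent $k$ raises the flag within $3m\rho(k,j)$ frames after $j$ does, if that many remain.

Now let $r$ be the power of two with $\tau_k(\Delta)\le r<2\tau_k(\Delta)$. The stage of radius $r$ ends within $200Nm^2r\le400Nm^2\tau_k(\Delta)$ steps of the start of the phase, so it is completed. There is a hub $c$ with
\[
\rho(k,c)\le2r,\qquad V:=V_c(r)\ge V_k(r).
\]
Indeed, if $k$ is a hub we take $c=k$. Otherwise the core of $k$ shares an agent $u$ with the core of a hub $c$ chosen earlier. Reversing a shortest path from $c$ to $u$ gives $\rho(u,c)\le\rho(c,u)+1/p_u\le r$, and also $\rho(k,u)\le r$.

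Let $\Delta_i\ge\Delta$. Suppose first that $i\notin A_j$ for some $j\in B_c(r)$. Then $j$ raises its rejection flag for $i$ before the first frame. Since $\rho(k,j)\le3r$, agent $k$ raises it within the $9mr$ frames of the stage.

Otherwise every list in $B_c(r)$ contains both $i$ and $i^*$, so every agent in this ball can display its registers. We claim that each $u\in B_c(r)$ has written its subtotals in the tree of $c$, for both options, within $3m(r-\rho(c,u))$ frames. For a leaf this holds from the start. If it holds for all children of $u$, they have written their subtotals within $3m(r-\rho(c,u)-1/p_u)$ frames. Agent $u$ reads all of them within $3m/p_u$ further frames, which proves the claim.

Thus $c$ has $Z_i$ and $Z_{i^*}$ within $3mr$ frames. Since $rV\ge\sigma^2/\Delta^2$, we have $\ell V>144m\sigma^2/\Delta^2$. By (\ref{eq:Z}),
\[
Z_{i^*}-Z_i\ge\frac{K\ell V\Delta}{\sigma}-6K\sqrt{m\ell V}>6K\sqrt{m\ell V}.
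\]
So $c$ raises its rejection flag for $i$, and $k$ does so within $6mr$ further frames. In both cases $k$ deletes $i$ at the end of the stage.
\end{proof}

The other two phases restore $i^*$ to all lists, whatever happened earlier.

\begin{lemma}\label{lem:scout}
Suppose that $E_m$ holds. Throughout the scouting phase of epoch $m$, every scout has $\hat\mu_{i^*}+\beta_{i^*}\ge\mu_{i^*}$. Every option that a scout adds at the end of this phase has $\Delta_i\le2\sigma2^{-m/4}$. At the end of the epoch all lists contain $i^*$.
\end{lemma}

\begin{proof}
The counts $s_i$ are at most $2^{m+1}$. When $s_i\ge1$, (G3) and (\ref{eq:m}) give
\[
\mu_i+\frac{\sigma}{\sqrt{s_i}}\le\hat\mu_i+\beta_i\le\mu_i+5\sigma\sqrt{\frac m{s_i}},\qquad
\mu_i-5\sigma\sqrt{\frac m{s_i}}\le L_i\le\mu_i .
\]
This proves the first statement.

A given scout chooses some option $a$ at least $2^m/N$ times in the phase. Just before the last of these choices, $s_a\ge2^{m-1}/N$ and the index of $a$ is at least that of $i^*$. Hence $\sigma/\sqrt{s_{i^*}}\le5\sigma\sqrt{m/s_a}$, and by (\ref{eq:m}),
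\[
s_{i^*}\ge\frac{2^m}{50Nm}\ge25m2^{m/2}.
\]
At the end of the phase we therefore have $L_{i^*}\ge\mu_{i^*}-\sigma2^{-m/4}$, while every $L_i$ is at most $\mu_{i^*}$. So the scout adds $i^*$. Any option $i$ that it adds satisfies $\mu_i\ge L_i\ge L_{i^*}-\sigma2^{-m/4}\ge\mu_{i^*}-2\sigma2^{-m/4}$.

Lists only grow during imitation. Every agent has a path of finite length to a scout with fewer than $K$ edges. By (G1), $i^*$ crosses each edge of this path within $\lceil2m/p_{\min}\rceil$ frames.
\end{proof}

We can now state the main result. For $\Delta>0$ and $T\ge2$ let
\[
\Lambda(\Delta)=m_0+\lceil4\log_2(1+2\sigma/\Delta)\rceil,\qquad x(T)=\log\big(KNT(\log_2T)^4\big).
\]
Thus $\Lambda(\Delta)=O(\log(KN/p_{\min}+\sigma/\Delta))$, and $x(T)\sim\log T$ as $T\to\infty$.

\begin{theorem}\label{thm:upper}
Consider any graph, sociabilities and observation law, and let the agents follow Definition \ref{def:rule}. If agent $k$ is not a scout, then for all $\Delta>0$ and all $T$,
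\begin{equation}\label{eq:follower}
\sum_{i:\,\Delta_i\ge\Delta}\E\big(n_i^k(T)\big)\le801N\Lambda(\Delta)^3\,\tau_k(\Delta).
\end{equation}
If agent $k$ is a scout, then for every suboptimal option $i$ and all $T\ge2$,
\begin{equation}\label{eq:scout}
\E\big(n_i^k(T)\big)\le\frac{\big(\sigma_i\sqrt{2x(T)}+4\sigma\big)^2}{\Delta_i^2}+801N\Lambda(\Delta_i)^3\,\tau_k(\Delta_i).
\end{equation}
\end{theorem}

The proof is in the Appendix. Averaging the two bounds over the choice of scout gives (\ref{eq:new}).

\begin{corollary}\label{cor:lottery}
Let $\mathcal G$ be connected and all $p_k>0$. Let a single scout be drawn uniformly at random before play. Then for every agent $k$, every suboptimal option $i$ and all $T\ge2$,
\[
\E\big(n_i^k(T)\big)\le\frac{\big(\sigma_i\sqrt{2x(T)}+4\sigma\big)^2}{K\Delta_i^2}+801N\Lambda(\Delta_i)^3\,\tau_k(\Delta_i).
\]
In particular, $\limsup_{T\to\infty}\E(n_i^k(T))/\log T\le2\sigma_i^2/(K\Delta_i^2)$.
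\end{corollary}

This coefficient is smaller than that of (\ref{eq:old}) by the factor $4K^2(\xi+1)$. No smaller coefficient is possible for all agents at once. To see this, regard the group as one player making $KT$ choices. For Gaussian rewards, any rule whose regret is $o(T^\alpha)$ for all means and all $\alpha>0$ has $\liminf_T\sum_k\E(n_i^k(T))/\log T\ge2\sigma_i^2/\Delta_i^2$; see \cite{LaiRobbins} and \cite[Chapter 16]{LS}.

The rule in \cite{ML} does not use the whole graph, and its confidence bound allows agents that choose the same option at the same time to receive the same reward. The following variant has both features.

\begin{corollary}\label{cor:local}
Modify the rule by making every agent a hub whose tree consists of itself alone, so that $V=1$. An agent then needs to know only $K$, the $\sigma_i$, whether it is a scout, and a common lower bound $p_{\min}>0$ on the nonzero sociabilities. Theorem \ref{thm:upper} and Corollary \ref{cor:lottery} hold with $\lceil\sigma^2/\Delta^2\rceil$ in place of $\tau_k(\Delta)$, even if the rewards of different agents at the same time are arbitrarily dependent.
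\end{corollary}

\begin{proof}
Independence between agents was used only for the balls in (G2), which are no longer needed. In Lemma \ref{lem:pool} take $c=k$ and replace $B_c(r)$ by $\{k\}$. The proof of Theorem \ref{thm:upper} uses $\tau_k$ only through that lemma and (\ref{eq:range}).
\end{proof}

\subsection{Performance Measure}\label{sec:measure}

Theorem \ref{thm:upper} suggests ranking agents by $\tau_k(\Delta)$, with smaller values predicting better performance. This measure is defined on every graph. It never increases when an edge is added or when any agent becomes more sociable. On a connected graph with positive sociabilities, $V_k(t)\ge\min\{K,p_{\min}t\}$. So, whatever the diameter,
\[
\tau_k(\Delta)\le1+\frac{\sigma}{\Delta\sqrt{p_{\min}}}+\frac{\sigma^2}{K\Delta^2}.
\]

To show that the measure reflects the network and not only our rule, we bound how fast information can arrive. A simple path $k=v_0,\dots,v_q=j$ is \emph{traversed by time $t$} if there are times $t\ge t_0>\dots>t_{q-1}\ge1$ with $\I^{t_l}_{\{v_l,v_{l+1}\}}=1$ for all $l$. In that case we say that $j$ \emph{reaches} $k$ by time $t$. We call $\kappa\ge1$ a \emph{speed limit} for $k$ if, for each $t\ge1$, with probability at least $1/2$ all agents that reach $k$ by time $t$ lie in $B_k(\kappa t)$.

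\begin{theorem}\label{thm:lower}
Let $\kappa$ be a speed limit for agent $k$, and let $\Delta>0$. For $a\in\{1,\dots,N\}$, let problem $a$ have Gaussian rewards of variance $\sigma^2$, with $\mu_a=\Delta$ and all other means zero. Allow the agents to know $T$ and $\Delta$ and to share randomness. Allow also that observing a neighbor reveals everything the neighbor knew when it made its choice. Then, whatever rules the agents use, there is a problem $a$ on which
\[
\sum_{i\ne a}\E\big(n_i^k(T)\big)\ge\frac18\min\Big\{T,\ \frac{\tau_k(\Delta/\sqrt N)}{8\kappa}\Big\}\ge\frac18\min\Big\{T,\ \frac{\tau_k(\Delta)}{8\kappa}\Big\}.
\]
\end{theorem}

The proof is in the Appendix. The bound applies even if all other agents ignore their own regret and act only to help agent $k$. For $T\ge\tau_k(\Delta)$, the upper bound (\ref{eq:follower}) exceeds it by a factor $O(N\kappa\Lambda^3)$. It remains to find speed limits.

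\begin{lemma}\label{lem:speed}
Suppose $\mathcal G$ has maximum degree $d\ge1$ and $p_{\max}=\max_kp_k>0$. The following are speed limits for every agent.
\begin{itemize}
\item[(a)] For any graph and any observation law: $1/p_{\min}$, and also $6dp_{\max}/p_{\min}$.
\item[(b)] For a cycle with any sociabilities and any observation law: $10$.
\item[(c)] For any graph and any sociabilities, under the law $\I^t_{\{u,j\}}=\I_{\{U_t\le p_u\}}$ with $U_t$ independent and uniform on $[0,1]$: $1+4\log(4K)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Almost surely, a traversed path with $q$ edges has length at most $q/p_{\min}$, and $q\le t$. This gives the first value. For the second, let $q=\lfloor6dp_{\max}t\rfloor+1$. By independence over time, some path from $k$ with $q$ edges is traversed with probability at most $d^q\binom tqp_{\max}^q\le(e/6)^q<1/2$. If none is traversed, then no path with more edges is traversed either.

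(b) In each of the two directions from $k$, consider the shortest initial segment of length greater than $10t$, if there is one. If an agent outside $B_k(10t)$ reaches $k$, one of these segments is traversed. A segment of infinite length is almost surely not traversed. For a segment of finite length, scan time backward from $t$ and cross each edge at the first opportunity. The number of steps needed is distributed as a sum $G$ of independent geometric variables with means $1/p_{v_l}$. Hence
\[
\Prob(G\le t)\le e\,\E\big(e^{-G/t}\big)\le e\prod_l\Big(1+\frac1{tp_{v_l}}\Big)^{-1}\le\frac e{11}.
\]
The claim follows since $2e/11<1/2$.

(c) A traversed path has length at most $\sum_l1/U_{t_l}$, where the sum is over fewer than $K$ distinct times. The terms with $U_{t_l}>K/t$ contribute at most $t$. With probability at least $3/4$, no $U_s$ with $s\le t$ is below $1/(4t)$. The sum of $1/U_s$ over those $s\le t$ with $1/(4t)\le U_s\le K/t$ has mean at most $t\log(4K)$. By Markov's inequality it is at most $4t\log(4K)$ with probability at least $3/4$. When both events occur, every traversed path has length at most $(1+4\log(4K))t$.
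\end{proof}

For fixed $N$, the bound (\ref{eq:follower}) is therefore optimal up to logarithmic factors in three cases, under every observation law and in particular for independent links:
\begin{itemize}
\item on every graph, when the sociabilities are bounded below, as in the range $p_k\ge0.05$ used for ranking in \cite{ML};
\item on graphs of bounded degree, when the sociabilities are within a constant factor of each other, however small they are;
\item on cycles, with arbitrary sociabilities.
\end{itemize}
By part (c), for every graph and all sociabilities it is also the best bound, up to the same factors, that can be stated in terms of the graph and the sociabilities alone.

\section{Examples}\label{sec:examples}

We evaluate the measure on the two families of graphs simulated in \cite{ML}. The measure $\epsilon_p^k$ proposed there is the square root of the average sociability of the neighbors of $k$, divided by $1+p_k$. Smaller values predict better performance. We write $h=\sigma^2/\Delta^2$.

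\subsection{All-to-all observation}

Here $V_k(t)=1$ for $t<1/p_k$, and $V_k(t)=K$ otherwise. So
\[
\tau_k(\Delta)=\big\lceil\min\{h,\ \max\{1/p_k,\ h/K\}\}\big\rceil .
\]
An agent's rank depends only on its own sociability, in agreement with \cite[Lemma 2]{ML}. The formula adds that sociability below $1/h$ brings no gain in pooling time, and that sociability above $K/h$ brings no further gain.

If at each time an agent observes either all of its neighbors or none, then $2$ is a speed limit for arbitrary sociabilities. Indeed, if $tp_k\ge1/2$ then $B_k(2t)$ contains every agent. Otherwise $k$ has observed nobody by time $t$ with probability at least $1/2$.

\subsection{Cyclic observation}

With a common sociability $p>0$ we have $V_k(t)=\min\{K,1+2\lfloor pt\rfloor\}$. Up to constant factors, $\tau_k(\Delta)$ then equals $1+h/K+\min\{h,\sqrt{h/p}\}$.

With unequal sociabilities the two measures can disagree strongly. Let $N=2$, let $h\ge4$ be an integer, and place agents $0,\dots,2h-1$ on a cycle. Give the two neighbors of agent $0$ sociability $1/h$, and give all other agents sociability $1$. Agent $0$ has the smallest value of $\epsilon_p^k$. However, $V_0(t)=3$ for $1\le t\le h$, so $\tau_0(\Delta)=\lceil h/3\rceil$. By Theorem \ref{thm:lower} and Lemma \ref{lem:speed}(b), under any rules agent $0$ makes $\Omega(h)$ expected mistakes by time $h$ on one of the two problems.

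The opposite agent has $V_h(t)\ge t$ for $t\le h-1$, so $\tau_h(\Delta)\le\lceil\sqrt h\rceil$. If it is not the scout, it makes $O(\sqrt h\log^3h)$ expected mistakes over all time on both problems. This does not contradict \cite{ML}, whose ranking concerns a particular UCB rule. It shows that the benefit of unsociable neighbors depends on the rule. Under near-optimal play such neighbors can cut an agent off from the rest of the group.

\section{Conclusions}\label{sec:concl}

We gave a sampling rule for agents that only observe one another, at heterogeneous random times. It attains the optimal coefficient of $\log T$ and bounds the remaining regret of each agent by its pooling time, up to a factor $O(N\Lambda^3)$. A lower bound for each agent shows that, in the cases listed after Lemma \ref{lem:speed}, even unlimited messages could improve this only by logarithmic factors when $N$ is fixed.

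Our numerical constants are large and we have not optimized them. We have not determined the exact dependence on $N$ or the necessary power of $\Lambda$. With independent links and very small sociabilities, many slow paths in parallel can carry information faster than any one of them. Theorem \ref{thm:upper} still holds in that situation, but we do not claim that it is tight there.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix an agent $k$ and $\Delta>0$, and write $\tau=\tau_k(\Delta)$ and $\Lambda=\Lambda(\Delta)$. Call an option \emph{poor} if $\Delta_i\ge\Delta$. Let $M_m$ be the number of poor choices of $k$ in epoch $m$, leaving out the scouting phase if $k$ is a scout. All choices counted by $M_m$ come from the current list of $k$. Let $E_{m_0-1}$ be the sure event. On $E_{m-1}$ all lists contain $i^*$ when epoch $m$ begins, by Lemma \ref{lem:scout} or by the initialization. So Lemma \ref{lem:pool} applies on $E_{m-1}\cap E_m$.

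Call epoch $m$ \emph{late} if $2^{m/4}>2\sigma/\Delta$. Let $m_1\ge m_0$ be the first late epoch, so that $m_1\le\Lambda$. In a late epoch, (\ref{eq:range}) gives $\tau_j(\Delta)\le2^{m/2}$ for every agent $j$, and then (\ref{eq:m}) gives $400Nm^2\tau_j(\Delta)\le2^m$. On $E_{m-1}\cap E_m$, Lemma \ref{lem:pool} shows that no list contains a poor option after the pooling phase. By Lemma \ref{lem:scout} the scouts add none, and imitation only spreads options that are already on some list. We have shown:
\begin{itemize}
\item[$(\ast)$] If $m$ is late and $E_{m-1}\cap E_m$ holds, then no list contains a poor option from the end of the pooling phase to the end of epoch $m$.
\end{itemize}

Let $m\le m_1$ and suppose that $E_{m-1}\cap E_m$ holds. If $400Nm^2\tau\le2^m$, the first two phases contribute at most $400Nm^2\tau$ to $M_m$, by Lemma \ref{lem:pool}. Otherwise they contribute at most their total duration, which is $2^{m+1}<800Nm^2\tau$. If $m=m_1$, the imitation phase contributes nothing, by $(\ast)$. If $m<m_1$, then $\sigma^2/\Delta^2\ge2^{m/2}/4$, so (\ref{eq:range}) and (\ref{eq:m}) give $\tau\ge2^{m/4}/4$. The whole imitation phase then lasts at most $3m2^{m/4}\le12m\tau$ steps. In all cases $M_m\le801Nm^2\tau$.

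Let $m>m_1$ and suppose that $E_{m-2}\cap E_{m-1}\cap E_m$ holds. By $(\ast)$ for epoch $m-1$, no list contains a poor option when epoch $m$ begins. Pooling only deletes options, and $(\ast)$ covers the rest of epoch $m$. So $M_m=0$.

Outside these events we use $M_m\le3\cdot2^m$. A failure of $E_m$ is charged to epochs $m$, $m+1$ and $m+2$, which together last at most $21\cdot2^m$ steps. By Lemma \ref{lem:good}, the expected total charge is at most $21\sum_{m\ge100}m^{-2}<1$. There are at most $\Lambda-99$ epochs with $m\le m_1$. Hence
\begin{equation}\label{eq:lists}
\sum_{m\ge m_0}\E(M_m)\le801N\Lambda^2(\Lambda-99)\tau+1\le801N\Lambda^3\tau-2 .
\end{equation}
This proves (\ref{eq:follower}).

Now let $k$ be a scout and take $\Delta=\Delta_i$. It remains to count its choices of $i$ in scouting phases up to time $T$. If the scouting phase of epoch $m$ has begun by time $T$, then $2^m\le T$, so $x_m\le x(T)$. Let $g=\sigma_i\sqrt{2x(T)}+2\sigma$, and let $\hat\mu_{i,s}$ be the average of the first $s$ scouting rewards from $i$. Suppose that $E_m$ holds and that the scout chooses $i$ in this phase with $s_i=s\ge1$. Then $\hat\mu_{i,s}+g/\sqrt s\ge\mu_{i^*}$, by Lemma \ref{lem:scout}. Each value of $s\ge0$ occurs for at most one choice of $i$. The expected number of scouting choices of $i$ is therefore at most
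\[
1+\sum_{m\ge m_0}2^m\Prob(E_m^c)+\sum_{s\ge1}\exp\Big(-\frac{(\Delta_i\sqrt s-g)_+^2}{2\sigma^2}\Big).
\]
The first sum is less than $1$. The terms of the second are nonincreasing in $s$. Comparing it with an integral and substituting $u=\Delta_i\sqrt s$ bounds it by
\[
\frac1{\Delta_i^2}\int_0^\infty2u\,e^{-(u-g)_+^2/(2\sigma^2)}\,du=\frac{g^2+\sqrt{2\pi}\,g\sigma+2\sigma^2}{\Delta_i^2}\le\frac{(g+2\sigma)^2}{\Delta_i^2}.
\]
Adding (\ref{eq:lists}) gives (\ref{eq:scout}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We apply the change of measure of \cite{AuerAdv} to the rewards that can influence agent $k$. Let $\tau'=\tau_k(\Delta/\sqrt N)$, and fix an integer $t\ge0$ with $4\kappa t\le\tau'-1$. Let $\omega$ consist of all observation indicators and all internal randomness of the agents. Its distribution is the same in all problems, and it is independent of the rewards.

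Draw an arc from $(j,s)$ to $(u,s+1)$ whenever $u=j$ or $u$ observes $j$ at time $s$. Let $D$ be the set of pairs $(j,s)$ with $1\le s\le t$ from which $(k,t+1)$ can be reached along arcs. This set is determined by $\omega$. If $(j,s)\in D$, then erasing loops shows that $j$ reaches $k$ by time $t$. For $t\ge1$, with probability at least $1/2$ we therefore have
\begin{equation}\label{eq:cone}
|D|\le tV_k(\kappa t)\le\tfrac14(\tau'-1)V_k(\tau'-1)<\frac{N\sigma^2}{4\Delta^2},
\end{equation}
where the last step uses the minimality of $\tau'$. For $t=0$ the set $D$ is empty, so the final bound holds as well.

Fix $\omega$ for which this bound holds. The choice made at any pair in $D\cup\{(k,t+1)\}$ is a function of the rewards received at earlier pairs of $D$. Let $P_a$ be the conditional distribution of the rewards received at the pairs of $D$ in problem $a$. Let $P_0$ be the corresponding distribution when all means are zero. By the chain rule, $\mathrm{KL}(P_0,P_a)$ equals $\Delta^2/(2\sigma^2)$ times the expected number, under $P_0$, of pairs of $D$ at which $a$ is chosen. By (\ref{eq:cone}),
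\[
\sum_{a=1}^N\mathrm{KL}(P_0,P_a)=\frac{|D|\Delta^2}{2\sigma^2}\le\frac N8 .
\]
The inequalities of Pinsker and Jensen give
\[
\frac1N\sum_{a=1}^NP_a(\varphi_k^{t+1}=a)\le\frac1N+\Big(\frac1{2N}\sum_{a=1}^N\mathrm{KL}(P_0,P_a)\Big)^{1/2}\le\frac34 .
\]
Averaging over $\omega$ and $a$, agent $k$ chooses a suboptimal option at time $t+1$ with probability at least $1/8$.

The number of integers $t\ge0$ with $4\kappa t\le\tau'-1$ is $1+\lfloor(\tau'-1)/(4\kappa)\rfloor\ge\tau'/(8\kappa)$. Summing over those with $t+1\le T$ proves the first inequality on average over $a$, and hence for some $a$. The second inequality holds because $\tau'\ge\tau_k(\Delta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LaiRobbins}
T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Advances in Applied Mathematics}, vol.~6, pp. 4--22, 1985.

\bibitem{Auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp. 235--256, 2002.

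\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{Landgren}
P.~Landgren, V.~Srivastava, and N.~E. Leonard, ``On distributed cooperative decision-making in multiarmed bandits,'' in \emph{European Control Conference}, 2016.

\bibitem{Rubio}
D.~Mart\'inez-Rubio, V.~Kanade, and P.~Rebeschini, ``Decentralized cooperative stochastic bandits,'' in \emph{NeurIPS}, 2019.

\bibitem{WangDPE}
P.-A. Wang, A.~Proutiere, K.~Ariu, Y.~Jedra, and A.~Russo, ``Optimal algorithms for multiplayer multi-armed bandits,'' in \emph{AISTATS}, 2020.

\bibitem{WangICLR}
X.~Wang, L.~Yang, Y.-Z.~J. Chen, X.~Liu, M.~Hajiesmaili, D.~Towsley, and J.~C.~S. Lui, ``Achieving near-optimal individual regret and low communications in multi-agent bandits,'' in \emph{ICLR}, 2023.

\bibitem{Zhu}
J.~Zhu, E.~Mulle, C.~S. Smith, A.~Koppel, and J.~Liu, ``Decentralized upper confidence bound algorithms for homogeneous multi-agent multi-armed bandits,'' arXiv:2111.10933.

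\bibitem{Barnea}
I.~Barnea, T.~Lancewicki, and Y.~Mansour, ``Individual regret in cooperative stochastic multi-armed bandits,'' in \emph{NeurIPS}, 2025, arXiv:2411.06501.

\bibitem{Kolla}
R.~K. Kolla, K.~Jagannathan, and A.~Gopalan, ``Collaborative learning of stochastic bandits over a social network,'' arXiv:1602.08886, 2016.

\bibitem{Jung}
C.~Jung, S.~Kannan, and N.~Lutz, ``Quantifying the burden of exploration and the unfairness of free riding,'' in \emph{SODA}, 2020, arXiv:1810.08743.

\bibitem{ML}
U.~Madhushani and N.~E. Leonard, ``Heterogeneous stochastic interactions for multiple agents in a multi-armed bandit problem,'' in \emph{European Control Conference}, 2019, arXiv:1905.08731.

\bibitem{MLregular}
U.~Madhushani and N.~E. Leonard, ``Distributed bandits: Probabilistic communication on $d$-regular graphs,'' arXiv:2011.07720, 2020.

\bibitem{MDLP}
U.~Madhushani, A.~Dubey, N.~E. Leonard, and A.~Pentland, ``One more step towards reality: Cooperative bandits with imperfect communication,'' in \emph{NeurIPS}, 2021, arXiv:2111.12482.

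\bibitem{EvenDar}
E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{Journal of Machine Learning Research}, vol.~7, pp. 1079--1105, 2006.

\bibitem{BarOn}
Y.~Bar-On and Y.~Mansour, ``Individual regret in cooperative nonstochastic multi-armed bandits,'' in \emph{NeurIPS}, 2019, arXiv:1907.03346.

\bibitem{Boursier}
E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{NeurIPS}, 2019.

\bibitem{Feng}
D.~Feng, R.~Parada, L.~Jiang, S.~Yi, and W.~Chang, ``Robust multi-agent bandits with heavy-tailed rewards and information asymmetry,'' arXiv:2608.10529, 2026.

\bibitem{Davies}
P.~Davies, V.~Gurunathan, N.~Moshrefi, S.~Ashkboos, and D.~Alistarh, ``New bounds for distributed mean estimation and variance reduction,'' in \emph{ICLR}, 2021.

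\bibitem{Garivier}
A.~Garivier and E.~Moulines, ``On upper-confidence bound policies for switching bandit problems,'' in \emph{Algorithmic Learning Theory}, 2011, pp. 174--188.

\bibitem{AuerAdv}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, vol.~32, pp. 48--77, 2002.

\end{thebibliography}
\end{document}
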